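# Counting the Block Structures of the Fused Multiple Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of the fused multiple graphical lasso (FMGL) for $K$ graphs on $p$ features splits into blocks, which a screening rule identifies at any given parameter value. We ask how many different block structures one data set can produce as the parameters vary. For a single graph the answer is at most $p$. For FMGL we show that at most $1+\lfloor 3(K-1)/2\rfloor j$ structures have $p-j$ blocks, and that this is exact for every $j\le p-1-\lfloor 3(K-1)/2\rfloor$. If each graph and each pair of adjacent graphs has its own weight, the exact bound for large $p$ is a Narayana number, and the total has order $p^{2K-1}$. Pure Gaussian noise attains the Narayana bound with probability tending to one. We also compute the block structure on the whole two-parameter quadrant in time nearly linear in the size of the input. The blocks of an individual graph behave very differently. With three graphs and one varying parameter, they can run through every partition of about two thirds of the features.

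## 1 Introduction

A Gaussian graphical model records conditional dependence in the nonzero pattern of a precision matrix. The graphical lasso [7] estimates this matrix by $\ell_1$-penalized likelihood. In large problems the estimate often breaks into diagonal blocks. The blocks determine the cost of the computation, and they also serve as a clustering of the features. The penalty is rarely known in advance, so the relevant object is the family of all block structures that it can produce.

For one graph this family is well understood. Witten et al. [17] and Mazumder and Hastie [12] showed that the blocks are the connected components of the thresholded sample covariance matrix. They are therefore nested, and at most $p$ partitions occur. Tan et al. [14] identified these partitions with the levels of a single linkage dendrogram.

For several graphs, earlier work treats one parameter value at a time. Danaher et al. [3] found an exact screening rule for two fused graphs. Yang et al. [18] found the rule for any number of sequentially fused graphs, which consists of one inequality for each interval of consecutive graphs. They also plotted the block sizes along two lines in the parameter plane. Zhu et al. [19] and Wang et al. [16] gave rules for other fused penalties. Tang et al. [15] studied partitions that differ from graph to graph under a group penalty. To our knowledge, the block structures have not been counted for any $K\ge2$. Counting the cells cut out by the screening inequalities gives only $O(K^4p^4)$ for two parameters, and $O(p^{4K-2})$ for arbitrary weights and fixed $K$.

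Our main contribution is a pair of sharp bounds on the number of structures with $p-j$ blocks. They are

$$
1+\Big\lfloor \frac{3(K-1)}2\Big\rfloor j\qquad\text{and}\qquad \frac1K\binom{j+K-1}{K-1}\binom{j+K}{K-1},
$$

for two parameters and for arbitrary weights, respectively (Theorems 3.1 and 4.1). Large counts do not require contrived data. Independent noise attains the second bound exactly for all $j$ up to a power of $p$, and it attains the worst-case exponent of the total in both settings (Theorem 4.2). All two-parameter structures can be computed from the $K$ covariance matrices in $O(Kp^2\log K\log p)$ operations (Theorem 5.1). Finally, no polynomial bound holds for the blocks of an individual graph, which can take $e^{(1-o(1))p\log p}$ values along a line (Theorem 6.1).

Several of our tools come from parametric optimization. Parametric spanning trees were studied by Gusfield [8], Dey [4] and Eppstein [5], and with several parameters by Hausbrandt and Ruzika [9]. We use the monotonicity of slopes that underlies this theory, and we arrange groups of lines along a convex curve as in [5]. Counting optimal solutions by their gradients is an idea found in Carstensen [2]. Lemma 4.4 is a form of the northwest corner rule for Monge arrays [10]. The algorithm combines interval hulls [1] with sparsification [6]. Mairal and Yu [11] showed that lasso paths can have exponentially many sign patterns. Theorem 6.1 concerns connected components, which remain nested in a single graphical lasso however its signs behave.

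### 1.1 Notation

An *interval* is a set $I=[s,t]=\{s,\dots,t\}$ with $1\le s\le t\le K$, and $\mathbf 1_I\in\mathbb R^K$ is its indicator. Its boundary $\partial I$ is the set of links $\{k,k+1\}\subseteq[1,K]$ with exactly one end in $I$. For a pair $e=\{i,i'\}$ of distinct features, let $\mathbf S_e=(\mathbf S^{(1)}_{ii'},\dots,\mathbf S^{(K)}_{ii'})$.

An *edge* $g=(e,I)$ is a pair together with an interval $I=I_g$, its *label*. Its *value* is $c_g=|\langle \mathbf S_e,\mathbf 1_I\rangle|$. The edges form a multigraph on the features. A set of edges *spans* the partition into its connected components. A partition with $p-j$ blocks has *rank* $j$.

Section 2 recalls the model and its screening rule. Sections 3 and 4 count the block structures, and Section 5 computes them. Section 6 treats individual graphs, and Section 7 concludes.

## 2 Block structures of the fused multiple graphical lasso

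Let $K\ge2$, and let $\mathbf S^{(1)},\dots,\mathbf S^{(K)}$ be sample covariance matrices with positive diagonals. For positive weights $\theta=(u_1,\dots,u_K,v_1,\dots,v_{K-1})$, consider

$$
\min_{\mathbf\Theta^{(k)}\succ0}\ \sum_{k=1}^K\Big(-\log\det\mathbf\Theta^{(k)}+\operatorname{tr}(\mathbf S^{(k)}\mathbf\Theta^{(k)})\Big)+\sum_{i\ne i'}P_\theta\big(\mathbf\Theta^{(1)}_{ii'},\dots,\mathbf\Theta^{(K)}_{ii'}\big),\tag{1}
$$

where

$$
P_\theta(y)=\sum_{k=1}^Ku_k|y_k|+\sum_{k=1}^{K-1}v_k|y_k-y_{k+1}|.
$$

FMGL is the two-parameter case $u_k=\lambda_1$, $v_k=\lambda_2$. Its solution exists and is unique [18, Theorem 2.1]. The same proof, with $\min_k u_k$ in place of $\lambda_1$, covers all positive weights.

The *block structure* $\Pi(\theta)$ is the finest partition for which all $K$ matrices of the solution are block diagonal. With $v_0=v_K=0$, put

$$
w_\theta([s,t])=P_\theta(\mathbf 1_{[s,t]})=u_s+\dots+u_t+v_{s-1}+v_t .
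$$

An edge $g$ is *active* at $\theta$ if $c_g>w_\theta(I_g)$. The next result is the screening rule of [18, Theorem 3.2]. We include the argument because we need it for arbitrary weights.

**Theorem 2.1.** *The active edges span $\Pi(\theta)$.*

*Proof.* Suppose that the solution is block diagonal for some partition. The inverse matrices are then block diagonal too, so the optimality condition at a pair $e$ joining two blocks reads $-\mathbf S_e\in\partial P_\theta(0)$. Conversely, if this holds at all such pairs, the solutions of the separate block problems together satisfy every optimality condition of (1).

The condition says that $|\langle\mathbf S_e,y\rangle|\le P_\theta(y)$ for all $y$. We have

$$
y=\int_0^\infty(\mathbf 1_{\{y>h\}}-\mathbf 1_{\{y<-h\}})\,dh,\qquad P_\theta(y)=\int_0^\infty\big(P_\theta(\mathbf 1_{\{y>h\}})+P_\theta(\mathbf 1_{\{y<-h\}})\big)\,dh .
$$

Moreover, $P_\theta(\mathbf 1_A)$ is the sum of $w_\theta(I)$ over the maximal intervals $I$ of $A$. It therefore suffices to test $y=\mathbf 1_I$, and the condition holds exactly when no edge on $e$ is active. ∎

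For fixed data, let $N_j$ be the number of block structures of rank $j$ that occur for some $\lambda_1,\lambda_2>0$. Let $N_j^*$ be the number that occur for some positive $\theta$. Write $N=\sum_jN_j$ and $N^*=\sum_jN_j^*$.

These numbers depend only on the off-diagonal entries of the data. In the constructions of Sections 3 and 4 we specify only those entries. Large diagonals then make each $\mathbf S^{(k)}$ positive definite, and hence a sample covariance matrix.

## 3 The number of block structures with two parameters

With two parameters, $w_\theta(I)=|I|(\lambda_1+\rho(I)\lambda_2)$, where $\rho(I)=|\partial I|/|I|$ is the *ratio* of $I$. The ratios are $0$, the numbers $1/t$ with $t\le K-1$, and the numbers $2/t$ with $t\le K-2$. In the last group only odd $t$ give new values. The number of distinct ratios is therefore

$$
\sigma=1+\lfloor 3(K-1)/2\rfloor .
$$

**Theorem 3.1.**

(a) *For all data and all $j$, $N_j\le1+(\sigma-1)j$. Consequently $N\le p+(\sigma-1)\binom{p-1}2$.*

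(b) *If $p>\sigma$, there are data with $N_j=1+(\sigma-1)j$ for all $0\le j\le p-\sigma$.*

(c) *If $h=\lfloor\log_2K\rfloor\le p-2$, there are data with $N\ge\lfloor K/2\rfloor\binom{p-h}2$.*

Thus the maximum of $N$ is $(1+o(1))(\sigma-1)p^2/2$ when $K=o(p)$. It has order $Kp^2$ throughout the range $K\le2^{p/2}$. The proof follows two lemmas.

Define the *height* of an edge at $x$ to be $c_g/|I_g|-\rho(I_g)x$. The edge is active exactly when its height at $\lambda_2$ exceeds $\lambda_1$. A set of edges is *generic* if their height lines are distinct and no two crossings have the same abscissa.

Away from the crossings, Kruskal's algorithm scans the edges by decreasing height and accepts those that close no cycle. Let $g_1(x),g_2(x),\dots$ be the accepted edges in order. We number the ratios present in decreasing order and call the number of $\rho(I_g)$ the *index* of $g$.

**Lemma 3.2.** *Consider a generic set of edges with $s$ distinct ratios. As $x$ increases, the list of accepted edges changes only by a transposition of two neighbours, or by an exchange of one edge for another in the same position. The set $\{g_1(x),\dots,g_j(x)\}$ changes at most $(s-1)j$ times.*

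*Proof.* At a crossing, an edge $g'$ overtakes its neighbour $g$ in the scanning order, and $g'$ has the larger index. The partition reached just before these two edges are scanned is unaffected, and so is the partition reached just after. Hence all other decisions are unchanged, as is the number of accepted edges among $g,g'$. If both are accepted, they are transposed. If one is accepted, then either nothing changes or $g'$ replaces $g$.

It follows that the sum of the indices of $g_1,\dots,g_j$ never decreases, and that it increases whenever the set changes. This sum is an integer between $j$ and $sj$. ∎

**Lemma 3.3.** *Let $I_1,\dots,I_s$ have ratios $\rho_1>\dots>\rho_s$. Let $G$ be a set of edges with these labels, and give each $g\in G$ a depth $\ell(g)\in\{0,\dots,q\}$. Assume that either no pair occurs twice in $G$, or every label has the form $[1,t]$. Then there are data with the following property. For all $r<s$ and $a,b\in\{0,\dots,q\}$, some $(\lambda_1,\lambda_2)$ activates exactly the edges of $G$ that have label $I_r$ and depth at most $a$, or label $I_{r+1}$ and depth at most $b$.*

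*Proof.* Put $d_g=-M\rho(I_g)^2-\ell(g)$. Given $(r,a,b)$, let $f(\rho)=y+\rho x$ be the affine function with

$$
f(\rho_r)=-M\rho_r^2-a-\tfrac12,\qquad f(\rho_{r+1})=-M\rho_{r+1}^2-b-\tfrac12 .
$$

Then $f(\rho)+M\rho^2$ equals $M(\rho-\rho_r)(\rho-\rho_{r+1})$ plus an affine function that does not depend on $M$. Fix $M$ so large that, for every $(r,a,b)$, this is positive at the other $s-2$ ratios. Then $d_g>f(\rho(I_g))$ holds for exactly the required edges.

At $\lambda_1=1+\varepsilon y$ and $\lambda_2=1+\varepsilon x$ we have

$$
w_\theta(I)=|I|+|\partial I|+\varepsilon|I|f(\rho(I)).
$$

It remains to choose data for which $c_g=|I_g|+|\partial I_g|+\varepsilon|I_g|d_g$ on $G$ and all other edges are inactive. Put $\mathbf S_e=0$ on the pairs not used by $G$.

Suppose first that no pair occurs twice, and let $g=(e,I)\in G$. Form $z\in\mathbb R^K$ from $\mathbf 1_I$ as follows: for each link of $\partial I$, add $1$ at its inner end and subtract $1$ at its outer end. Then $\langle z,\mathbf 1_I\rangle=|I|+|\partial I|$, while for $I'\ne I$,

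$$
|\langle z,\mathbf 1_{I'}\rangle|\le|I\cap I'|+|\partial I\cap\partial I'|<|I'|+|\partial I'| .
$$

The last inequality is strict because $I'\subseteq I$ and $\partial I'\subseteq\partial I$ together force $I'=I$. Take $\mathbf S_e=z+\varepsilon d_g\mathbf 1_I$.

Suppose next that all labels have the form $[1,t]$. On each pair used, add the missing labels of this form, with $d_g$ so negative that they are never activated. The vector $z=(2,1,\dots,1,0)$ satisfies $|\langle z,\mathbf 1_I\rangle|\le|I|+|\partial I|$, with equality exactly when $1\in I$. Take $\mathbf S_e=z+\varepsilon z'$, where $z'_1+\dots+z'_t=t\,d_{(e,[1,t])}$ for all $t$.

There are finitely many triples $(r,a,b)$, so in both cases one small $\varepsilon>0$ works for all of them. ∎

*Proof of Theorem 3.1.* (a) Raising $\lambda_1$ slightly leaves the active set unchanged and removes all equalities $c_g=w_\theta(I_g)$. Every block structure therefore survives a small perturbation of the numbers $c_g$, and we may assume that the edges are generic and that $\lambda_2$ is not a crossing.

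The active edges form an initial segment of the scanning order. If they span a partition of rank $j$, that partition is spanned by $g_1(\lambda_2),\dots,g_j(\lambda_2)$. Lemma 3.2 now bounds $N_j$. To bound $N$, sum over $j\le p-2$ and use $N_{p-1}\le1$.

(b) Choose intervals $I_1,\dots,I_\sigma$ with decreasing ratios. Divide the features into $\sigma$ hubs and $q=p-\sigma$ leaves. Join hub $r$ to leaf $l$ by an edge with label $I_r$. Its depth is $l$ for odd $r$ and $q+1-l$ for even $r$.

Apply Lemma 3.3 with $a+b=j\le q$. The active edges form two disjoint stars, possibly empty. They span a partition of rank $j$, and the partition determines them. For $j\ge1$ we obtain $\sigma$ active sets with one label and $(\sigma-1)(j-1)$ with two labels, for a total of $1+(\sigma-1)j$. The case $j=0$ is given by $a=b=0$.

(c) Take a path through all the features. Call $h$ of its pairs markers, and denote the others by $e_1,\dots,e_q$, where $q=p-1-h$. Choose distinct sets $M_1,\dots,M_{\lfloor K/2\rfloor}$ of markers, and let $I_t=[1,t]$.

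Put the label $I_{2i-1}$ on the pairs of $M_i$ with depth $0$, and on each $e_l$ with depth $l$. Put the label $I_{2i}$ on each $e_l$ with depth $q+1-l$. In Lemma 3.3, the choices $r=2i-1$ and $a+b<q$ activate $\lfloor K/2\rfloor\binom{q+1}2$ distinct subsets of the path. These span distinct partitions. ∎

## 4 The number of block structures with arbitrary weights

Separate weights are natural when, for example, the graphs are observed at unequally spaced times. Define the Narayana number

$$
\mathcal N(j,K)=\frac1K\binom{j+K-1}{K-1}\binom{j+K}{K-1}.
$$

It counts the pairs of integer sequences

$$
1\le s_1\le\dots\le s_j\le K,\qquad 1\le t_1\le\dots\le t_j\le K,\qquad s_l\le t_l\ \text{ for all } l.\tag{2}
$$

Indeed, such pairs are the plane partitions in a $2\times j\times(K-1)$ box. By MacMahon's formula [13, Section 7.21], their number is $\prod_{a=1}^2\prod_{b=1}^j\frac{a+b+K-2}{a+b-1}=\mathcal N(j,K)$.

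**Theorem 4.1.** *For all data and all $j$, $N_j^*\le\mathcal N(j,K)$. There are data for which equality holds for all $j\le(p-1)/\binom{K+1}2$. In particular, for fixed $K$ the maximum of $N^*$ has order $p^{2K-1}$.*

The bound is also attained by data that contain no signal.

**Theorem 4.2.** *Fix $K\ge 2$. Let each of the $K$ data sets consist of $n$ samples from $N(0,\mathbf I_p)$, all independent, where $p\to\infty$ and $n/\log p\to\infty$.*

(a) *There is $\delta=\delta(K)>0$ such that, with probability tending to one, $N_j^*=\mathcal N(j,K)$ for all $j\le p^\delta$.*

(b) *In probability, $N=p^{2-o(1)}$ and $N^*=p^{2K-1-o(1)}$.*

We prove both theorems after four lemmas. The *signature* of a set of edges is the sorted list of the left endpoints of its labels, together with the sorted list of the right endpoints.

**Lemma 4.3.** *Distinct block structures of rank $j$ can be assigned distinct signatures of $j$-edge sets.*

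*Proof.* For each structure $\Pi$ of rank $j$, fix $\theta$ with $\Pi(\theta)=\Pi$. Among the forests with $j$ edges, let $F$ maximize

$$
\omega_\theta(F)=\sum_{g\in F}\big(c_g-w_\theta(I_g)\big).
$$

Every maximizer consists of active edges. Otherwise we could remove an inactive edge and, since the active edges have rank $j$, add an active edge without closing a cycle. This would increase $\omega_\theta$. Every maximizer therefore spans $\Pi$.

Let $\Pi'\neq\Pi$ have rank $j$, with associated $\theta'$ and $F'$. Since $F'$ does not span $\Pi$ and $F$ does not span $\Pi'$,

$$
\omega_\theta(F)-\omega_\theta(F')>0>\omega_{\theta'}(F)-\omega_{\theta'}(F').
$$

But $w_\theta([s,t])$ is a function of $s$ plus a function of $t$. If $F$ and $F'$ had the same signature, $\omega_\theta(F)-\omega_\theta(F')$ would not depend on $\theta$. Their signatures therefore differ. ∎

A *staircase* is a sequence of $2K-1$ intervals from $[1,1]$ to $[K,K]$ in which each step increases one endpoint by one.

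**Lemma 4.4.** *The following holds for all sufficiently small $\delta>0$, depending on $K$. For every staircase $\mathcal C$ and all numbers $h_I\in[1-\delta,1+\delta]$, $I\in\mathcal C$, there is a positive $\theta$ with*

$$
w_\theta(I)=h_I\sqrt{|I|}\quad(I\in\mathcal C),\qquad w_\theta(I)>(1+\delta)\sqrt{|I|}\quad(I\notin\mathcal C).
$$

*Proof.* Put $\alpha_1=0$ and solve the equations $\alpha_s+\beta_t=h_{[s,t]}\sqrt{t-s+1}$ along $\mathcal C$. Each equation introduces one new unknown. Define

$$
v_k=\tfrac12(\alpha_{k+1}+\beta_k)\quad(1\le k<K),\qquad u_k=\alpha_k+\beta_k-v_{k-1}-v_k\quad(1\le k\le K).
$$

A telescoping sum gives $w_\theta([s,t])=\alpha_s+\beta_t$ for every interval. The weights depend continuously on the $h_I$, and there are finitely many staircases. It is thus enough to take all $h_I=1$ and show that $\theta>0$ and $w_\theta(I)>\sqrt{|I|}$ off $\mathcal C$.

Fix $s$, and put $D(t)=\alpha_s+\beta_t-\sqrt{t-s+1}$ for $\max(1,s-1)\le t\le K$. The staircase contains $[s,t]$ exactly for $t$ in some range $[t_-,t_+]$, where $D$ vanishes. If it moves its right endpoint from $t$ to $t+1$ while its left endpoint is $s'$, then

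$$
D(t+1)-D(t)=\big(\sqrt{t-s'+2}-\sqrt{t-s'+1}\big)-\big(\sqrt{t-s+2}-\sqrt{t-s+1}\big).
$$

For $t\ge t_+$ we have $s'>s$, so the difference is positive by strict concavity. For $t<t_-$ we have $s'<s$, so it is negative. Hence $D>0$ outside $[t_-,t_+]$. This proves the inequality off $\mathcal C$, and the case $t=s-1$ gives $v_{s-1}>0$.

The defining equations also show that $\beta$ is strictly increasing and $\alpha$ is strictly decreasing. Write

$$
u_k=\big[\tfrac12(\alpha_k+\beta_k)-v_{k-1}\big]+\big[\tfrac12(\alpha_k+\beta_k)-v_k\big].
$$

The first bracket is $(\beta_k-\beta_{k-1})/2$, or $1/2$ if $k=1$. The second is $(\alpha_k-\alpha_{k+1})/2$, or $1/2$ if $k=K$. Thus $u_k>0$. ∎

Given a scale $\kappa>0$, put $T(g)=c_g/(\kappa\sqrt{|I_g|})$, and call $g$ *$\tau$-large* if $T(g)>\tau$. The edge $g$ is active at $\kappa\theta$ exactly when $T(g)>w_\theta(I_g)/\sqrt{|I_g|}$.

**Lemma 4.5.** *Let $\delta$ be as in Lemma 4.4. Suppose that $T(g)\le1+\delta$ for all $g$. Suppose also that the $(1-\delta)$-large edges have distinct values of $T$, form a forest, and include at least $J$ edges of every label. Then $N_j^*\ge\mathcal N(j,K)$ for all $j\le J$.*

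*Proof.* Take sequences as in (2). The intervals $[s_l,t_l]$ lie on one staircase, because we can pass from each to the next by raising first the right endpoint and then the left. Let $m_I$ be the multiplicity of $I$ among them.

For each $I$ on the staircase, choose $h_I\in[1-\delta,1+\delta]$ so that exactly $m_I$ edges with label $I$ are $h_I$-large. Lemma 4.4 gives weights that activate these $j$ edges and no others. Different sequences give different subsets of a forest, and hence different partitions of rank $j$. ∎

Put $a_I=\mathbf 1_I/\sqrt{|I|}$ and $\chi=\sqrt{1-1/K}$. If $I\ne I'$, one of the two intervals strictly contains their intersection. Therefore

$$
0\le\langle a_I,a_{I'}\rangle\le\chi<1.\tag{3}
$$

**Lemma 4.6.** *In the setting of Theorem 4.2, let $\kappa=2\sqrt{\log p/n}$ and fix $\tau>0$.*

(a) *If $\tau>1$, then with probability tending to one no edge is $\tau$-large. If $\tau<1$, each label has $p^{2-2\tau^2+o(1)}$ such edges, in probability.*

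(b) *The expected number of pairs of distinct $\tau$-large edges with a common feature is at most $p^{\gamma(\tau)+o(1)}$, where*

$$
\gamma(\tau)=\max\{3-4\tau^2,\ 2-4\tau^2/(1+\chi)\}.
$$

*Proof.* Let $\eta=(\log p/n)^{1/4}$, and call feature $i$ regular if $|\mathbf S^{(k)}_{ii}-1|\le\eta$ for all $k$. By the chi-square tail bound, this fails with probability at most $2Ke^{-n\eta^2/8}$, which is smaller than every power of $1/p$.

Condition on the observations of a regular feature $i$. The vectors $\mathbf S_{\{i,i'\}}$, $i'\ne i$, are then independent centered Gaussian vectors. Their coordinates are independent and have variance $(1+O(\eta))/n$. For every unit vector $a$ it follows that

$$
\Pr\big(|\langle a,\mathbf S_{\{i,i'\}}\rangle|>\tau\kappa\big)=p^{-2\tau^2+o(1)}.\tag{4}
$$

This holds uniformly under the conditioning, and hence also unconditionally.

By conditional independence, two edges with exactly one common feature are both $\tau$-large with probability at most $p^{-4\tau^2+o(1)}$. There are $O(p^3)$ such pairs of edges. If $(e,I)$ and $(e,I')$ are both $\tau$-large, then $|\langle a_I\pm a_{I'},\mathbf S_e\rangle|>2\tau\kappa$ for one choice of sign. By (3) and (4), this has probability at most $p^{-4\tau^2/(1+\chi)+o(1)}$. There are $O(p^2)$ such pairs, which proves (b).

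By (4), the number of $\tau$-large edges with a given label has mean $p^{2-2\tau^2+o(1)}$. This settles the case $\tau>1$. Edges without a common feature are independent, so the variance is at most the mean plus $p^{3-4\tau^2+o(1)}$. Chebyshev's inequality settles the case $\tau<1$. ∎

*Proof of Theorem 4.1.* Every signature of a $j$-edge set satisfies (2), so Lemma 4.3 gives the upper bound.

For the lower bound, take $\delta<1-\chi$ as in Lemma 4.4, and put $\kappa=1$ and $J=\lfloor(p-1)/\binom{K+1}2\rfloor$. On a path through the features, reserve $J$ pairs for each interval $I$. On these pairs set $\mathbf S_e=h_ea_I$, with distinct numbers $h_e\in(1-\delta,1)$. Set $\mathbf S_e=0$ elsewhere. By (3), the $(1-\delta)$-large edges are exactly the reserved pairs with their own labels, so Lemma 4.5 applies.

The order of $N^*$ follows because $\mathcal N(j,K)$ is a polynomial of degree $2K-2$ in $j$. ∎

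*Proof of Theorem 4.2.* (a) Take $\delta$ as in Lemma 4.4 and so small that $(1-\delta)^2>(1+\chi)/2$. Since $\chi>1/2$, we have $\gamma(1-\delta)<0$. By Lemma 4.6, with probability tending to one, no edge is $(1+\delta)$-large and the $(1-\delta)$-large edges form a matching. Each label has more than $p^\delta$ of them. The values of $T$ are almost surely distinct, so Lemma 4.5 and Theorem 4.1 give the claim.

(b) The upper bounds follow from Theorems 3.1 and 4.1. Let $d$ be the number of parameters, so that $d=2$ or $d=2K-1$. In both cases there is a positive $\theta^\circ$ with $w_{\theta^\circ}(I)\ge\sqrt{|I|}$ for all $I$, and with equality for intervals $I_1,\dots,I_d$ whose linear forms $\theta\mapsto w_\theta(I_l)$ are independent. For $d=2K-1$, use a staircase in Lemma 4.4. Its forms are independent because their values can be prescribed in a cube. For $d=2$, take

$$
\lambda_1=K^{-1/2},\qquad\lambda_2=\max_{1\le t<K}\big(\sqrt t-t/\sqrt K\big),
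$$

with the intervals $[1,K]$ and $[1,t]$ for a maximizing $t$.

Fix $\tau\in(1/\sqrt2,1)$. Then $\gamma(\tau)<2-2\tau^2$, so we can choose $\tau'\in(\tau,1)$ with $\gamma(\tau)<2-2\tau'^2$. Next choose $\tau''\in(\tau',1)$ close to $\tau'$. For every $h\in[\tau',\tau'']^d$, the solution $\theta$ of $w_\theta(I_l)=h_l\sqrt{|I_l|}$ is then close to $\tau'\theta^\circ$. In particular it is positive, and only $\tau$-large edges can be active at $\kappa\theta$.

By Lemma 4.6 and Markov's inequality, each label $I_l$ has $p^{2-2\tau'^2+o(1)}$ edges that satisfy $T\in(\tau',\tau'']$ and meet no other $\tau$-large edge. Such an edge is active exactly when its two features lie in one block. Letting each $h_l$ run through the values of $T$ on these edges thus gives $p^{d(2-2\tau'^2)+o(1)}$ distinct structures. Since $\tau'$ can be arbitrarily close to $1/\sqrt2$, the proof is complete. ∎

## 5 Computing all block structures

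We return to two parameters. A single application of the screening rule reads all $Kp^2$ entries of the data. Up to logarithmic factors, the same amount of work suffices for every parameter value at once.

**Theorem 5.1.** *In $O(Kp^2\log K\log p)$ arithmetic operations and comparisons, one can divide the $\lambda_2$-axis into at most $1+(\sigma-1)(p-1)$ segments and compute a spanning tree for each segment, with the following property. For every $(\lambda_1,\lambda_2)$, the block structure is spanned by the active edges of the tree assigned to $\lambda_2$.*

After this computation, the blocks at any parameter value are found in $O(p+\log K)$ operations. The method is summarized in Algorithm 1.

> **Algorithm 1: All block structures of FMGL**
>
> 1. For each pair $e$, keep the labels that contain $1$ or $K$. Among the other labels, keep one for each vertex of the convex hull of their points $(|I|,\langle\mathbf S_e,\mathbf 1_I\rangle)$.
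> 2. Group the retained edges by ratio, and compute the Kruskal forest of each group.
> 3. Merge the groups along a balanced binary tree. In each merge, sweep $\lambda_2$ upward from $0$ and maintain the Kruskal forest of the union of the two current forests.
> 4. Return the successive trees of the last merge.

*Proof.* In Step 1, the labels that avoid $1$ and $K$ all have $|\partial I|=2$. The function $(t,y)\mapsto|y|-t\lambda_1$ is convex, so if one of these labels is active, then a label at a hull vertex is active. Step 1 thus preserves every block structure.

The hull has at most $2K$ vertices, because its abscissae are integers in $[1,K]$. It can be found in $O(K\log K)$ operations by halving the range of graphs. The intervals that cross the midpoint give a Minkowski sum of two sorted point sets, whose hull takes linear time (see also [1]). Step 1 therefore costs $O(Kp^2\log K)$ and leaves $O(Kp^2)$ edges.

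We make these edges generic by a symbolic perturbation of their values. Each comparison below involves at most four values and still takes constant time. Within a group, the order of the heights does not depend on $\lambda_2$. Prim's algorithm performs Step 2 in $O(Kp^2)$ operations in total.

Consider a merge that involves $s$ ratios, with input forests $F'(x)$ and $F''(x)$. The Kruskal forest $F(x)$ of all the underlying edges equals that of $F'(x)\cup F''(x)$. By Lemma 3.2, each of the three forests undergoes $O(sp)$ exchanges.

Keep the fewer than $2p$ edges of $F'(x)\cup F''(x)$ sorted by decreasing height, and store the next crossing of each pair of neighbours in a priority queue. Give the edge in position $l$ the weight $2p-l$. The weighted sum of the indices is $O(sp^2)$. It increases at every transposition and at every exchange in an input forest. Hence there are $O(sp^2)$ transpositions, and each costs $O(\log p)$.

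A transposition changes $F$ only when an edge outside $F$ overtakes an edge on the path of $F$ between its endpoints. A depth-first numbering of $F$ lets us test this in constant time. After each exchange in $F'$, $F''$ or $F$, we rebuild all structures in $O(p\log p)$ operations. The merge thus costs $O(sp^2\log p)$, and the $O(\log K)$ levels of merges give the stated total.

Lemma 3.2 bounds the number of final trees. When the perturbation is removed, each is a spanning tree of maximum total height throughout its closed segment. The edges of such a tree above height $\lambda_1$ span the same partition as all the edges above that height. ∎

## 6 The blocks of an individual graph

So far the blocks have been common to all $K$ graphs. Let $\Pi^{(k)}(\lambda_1,\lambda_2)$ be the partition into connected components of the $k$th estimated graph alone. For fixed $\lambda_1$, the common structures are nested in $\lambda_2$, so there are at most $p$ of them. The individual structures can be far more numerous.

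**Theorem 6.1.** *In each of the following cases there are positive definite data and a value $\lambda_1>0$ for which the statement holds as $\lambda_2$ ranges over $(0,\lambda_1/2)$.*

(a) *If $K\ge3$ and $p=m+q+1$ with $m,q\ge1$, then $\Pi^{(2)}$ takes at least $m^q$ values. Their restrictions to a fixed set of $q$ features include every partition with fewer than $m$ nonsingleton blocks.*

(b) *If $K=2$ and $p\ge3$, then $\Pi^{(2)}$ takes at least $2^{p-2}$ values.*

With $q=\lfloor2(p-2)/3\rfloor$, part (a) produces every partition of $q$ features. With $m=\lceil p/\log p\rceil$, it produces $e^{(1-o(1))p\log p}$ structures. This exponent is optimal, since there are at most $p^p$ partitions.

The proof encodes many sign patterns in the digits of one parameter. Divide the features into *row features* $i=1,\dots,m$ and *column features* $l=0,\dots,q$. For $\varphi\in\{0,\dots,m\}^q$, define an $m\times(q+1)$ matrix by setting $\mathbf\Gamma^\varphi_{il}=1$ if $l=0$ or $i\le\varphi_l$, and $\mathbf\Gamma^\varphi_{il}=-1$ otherwise. Let $\mathbf Z^\varphi$ be the symmetric $p\times p$ matrix with zero diagonal, with row-column block $\mathbf\Gamma^\varphi$, and with all other entries equal to $1$.

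**Lemma 6.2.** *There are $\mathbf S\succ0$, $\varepsilon>0$ and numbers $\mu_\varphi\in(0.9,1.1)$ such that, for every $\varphi$, the matrix*

$$
\mathbf\Theta^\varphi=(\mathbf S+\varepsilon\mu_\varphi\mathbf Z^\varphi)^{-1}
$$

*is positive definite and its off-diagonal entries have the signs $\mathbf Z^\varphi$.*

*Proof.* Let $z$ be the vector of column sums of $\mathbf\Gamma^\varphi$, so that $z_0=m$ and $z_l=2\varphi_l-m$ for $l\ge1$. Put $D=8m+1$ and

$$
\tau=\frac1{\mu_\varphi}=1+\frac1{2m}\sum_{l=1}^qz_lD^{-l}.
$$

Then $|\tau-1|\le1/(16m)$, so $\mu_\varphi$ lies in the required range. Define a lower triangular matrix $\mathbf A$ with unit diagonal, indexed by $0,\dots,q$, and an $m\times(q+1)$ matrix $\mathbf C$ by

$$
\mathbf A_{l0}=4D^l,\qquad\mathbf A_{ll'}=2D^{l-l'}\ \ (1\le l'<l),\qquad\mathbf C_{i0}=2m,\qquad\mathbf C_{il}=4mD^l+m+1-2i,
$$

where $l\ge1$. Neither matrix depends on $\varphi$. We have $\tau\mathbf C_{i0}-(\mathbf Az)_0=(2\tau-1)m>0$. For $l\ge1$, substitution gives

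$$
\tau\mathbf C_{il}-(\mathbf Az)_l=2(\varphi_l-i)+1+2\sum_{l'>l}z_{l'}D^{l-l'}+(\tau-1)(m+1-2i).
$$

The last two terms are at most $1/4$ and $1/16$ in absolute value. Hence $\tau\mathbf C_{il}-(\mathbf Az)_l$ always has the sign $\mathbf\Gamma^\varphi_{il}$.

For $\zeta>0$, let $\mathbf Q$ be the symmetric matrix with $\mathbf Q_{ll'}=\zeta^l\mathbf A_{ll'}$ for $l'\le l$, and put $\mathbf B_{il}=\zeta^l\mathbf C_{il}$. As $\zeta\to0$, the matrix $(\zeta^{-(l+l')/2}\mathbf Q_{ll'})$ tends to the identity, and $\zeta^{-l}(\mathbf Qz)_l\to(\mathbf Az)_l$. Fix $\zeta$ so small that $\mathbf Q\succ0$ and that $\tau\mathbf B-\mathbf 1\mathbf 1^T\mathbf\Gamma^\varphi\mathbf Q$ has the signs $\mathbf\Gamma^\varphi$ for every $\varphi$. These finitely many strict conditions persist when $\mathbf 1\mathbf 1^T$ is replaced by $\mathbf P=\mathbf 1\mathbf 1^T+\eta\mathbf I$ with small $\eta>0$.

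Now put

$$
\mathbf S=\begin{pmatrix}\mathbf P&\varepsilon\mathbf B\\ \varepsilon\mathbf B^T&\mathbf Q\end{pmatrix}^{-1}.
$$

As $\varepsilon\to0$, we have $\mathbf\Theta^\varphi=\mathbf S^{-1}-\varepsilon\mu_\varphi\mathbf S^{-1}\mathbf Z^\varphi\mathbf S^{-1}+O(\varepsilon^2)$. Its diagonal blocks tend to $\mathbf P$ and $\mathbf Q$, which are positive definite and entrywise positive. Its row-column block is $\varepsilon\mu_\varphi(\tau\mathbf B-\mathbf P\mathbf\Gamma^\varphi\mathbf Q)+O(\varepsilon^2)$. A sufficiently small $\varepsilon$ therefore works for all $\varphi$. ∎

*Proof of Theorem 6.1.* Take $\lambda_1=3\varepsilon/4$ and, for a given $\varphi$, take $\lambda_2=\varepsilon(\mu_\varphi-3/4)$. Then $0<2\lambda_2<\lambda_1$ and $\lambda_1+\lambda_2=\varepsilon\mu_\varphi$. The optimality conditions of (1) are

$$
(\mathbf\Theta^{(k)})^{-1}=\mathbf S^{(k)}+\lambda_1\mathbf G^{(k)}+\lambda_2(\mathbf V^{(k)}-\mathbf V^{(k-1)}),\qquad\mathbf V^{(0)}=\mathbf V^{(K)}=0.\tag{5}
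$$

Here $\mathbf G^{(k)}$ and $\mathbf V^{(k)}$ have zero diagonal. Their other entries are subgradients of the absolute value at the entries of $\mathbf\Theta^{(k)}$ and $\mathbf\Theta^{(k)}-\mathbf\Theta^{(k+1)}$, respectively.

(a) Restrict $\varphi$ to $\{1,\dots,m\}^q$. A tilde denotes conjugation by the signed permutation that negates the column features and lets row feature $i$ take the role of $i+1$ modulo $m$. Thus $\widetilde{\mathbf Z}^\varphi_{il}=-\mathbf\Gamma^\varphi_{i+1,l}$. Let $\mathbf E$ be the symmetric matrix equal to $1$ on row-column pairs and $0$ elsewhere. For a large number $R$, take the data

$$
\mathbf S^{(1)}=\mathbf S,\qquad\mathbf S^{(2)}=\dots=\mathbf S^{(K-1)}=R\mathbf I-\lambda_1\mathbf E,\qquad\mathbf S^{(K)}=\widetilde{\mathbf S}.
$$

Put $\mathbf Y=(\mathbf Z^\varphi+\widetilde{\mathbf Z}^\varphi)/(K-2)$. Let $\mathbf\Psi$ solve the single graphical lasso with covariance $\mathbf S^{(2)}-\lambda_2\mathbf Y$ and off-diagonal penalty $\lambda_1$. Its optimality condition gives $\mathbf\Psi^{-1}=R\mathbf I+O(1)$, so $\mathbf\Psi\to0$ as $R\to\infty$. Fix $R$ so large that, for every $\varphi$, all entries of $\mathbf\Psi$ are smaller in absolute value than all off-diagonal entries of $\mathbf\Theta^\varphi$.

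We claim that $(\mathbf\Theta^\varphi,\mathbf\Psi,\dots,\mathbf\Psi,\widetilde{\mathbf\Theta}^\varphi)$ solves FMGL. Take

$$
\mathbf G^{(1)}=\mathbf Z^\varphi,\qquad\mathbf G^{(K)}=\widetilde{\mathbf Z}^\varphi,\qquad\mathbf V^{(k)}=\mathbf Z^\varphi-(k-1)\mathbf Y\quad(1\le k\le K-1).
$$

By the choice of $R$, the matrices $\mathbf V^{(1)}=\mathbf Z^\varphi$ and $\mathbf V^{(K-1)}=-\widetilde{\mathbf Z}^\varphi$ have the correct signs. The other $\mathbf V^{(k)}$ are convex combinations of these two, and the corresponding differences vanish, so they are valid subgradients. Equation (5) holds for $k=1$ and $k=K$ by Lemma 6.2. For the remaining $k$ it is the optimality condition for $\mathbf\Psi$. This proves the claim.

By the screening rule for one graph [12, 17], the components of $\mathbf\Psi$ are spanned by the pairs $e$ with $|\lambda_1\mathbf E_e+\lambda_2\mathbf Y_e|>\lambda_1$. Since $\lambda_2|\mathbf Y_e|<\lambda_1$, these are the row-column pairs with $\mathbf Y_e>0$. They are the pairs $(i,l)$ with $\mathbf\Gamma^\varphi_{il}=1$ and $\mathbf\Gamma^\varphi_{i+1,l}=-1$.

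Thus a column feature $l\ge1$ lies in the block of row feature $\varphi_l$ if $\varphi_l<m$, and it is isolated if $\varphi_l=m$. Distinct row features lie in distinct blocks. The partition therefore determines $\varphi$, and both statements follow.

(b) Take $m=1$, $q=p-2$ and $\varphi\in\{0,1\}^q$. Use the same $\mathbf S^{(1)}$ and $\mathbf S^{(2)}$, and put $\mathbf Y=\mathbf V^{(1)}=\mathbf Z^\varphi$. The same verification shows that $(\mathbf\Theta^\varphi,\mathbf\Psi)$ satisfies (5). A column feature $l\ge1$ lies in the block of the row feature exactly when $\varphi_l=1$. This gives $2^q$ partitions. ∎

## 7 Conclusion

The interval form of the FMGL screening rule determines how many block structures a data set can have. With two parameters the count is governed by the number of distinct boundary-to-length ratios, and the whole family can be computed in nearly linear time. With arbitrary weights it is governed by the Narayana numbers, which pure noise attains. No polynomial bound holds for the blocks of an individual graph.

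Three quantities are not determined here. The first is the exact maximum of $N_j$ for $p-\sigma<j\le p-2$. The second is the leading constant in the maximum of $N^*$. The third is the maximum number of individual block structures for $K=2$, which lies between $2^{p-2}$ and $p^p$.
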